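# Detection Limits of Simulation-Based Calibration Checking: Trading Simulations for Draws with Prespecified Test Quantities

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based calibration checking (SBC) can expose any incorrect posterior if the test quantity is built from the error itself. We ask how small a bias it can expose with $S$ simulations and $M\ge2$ draws per simulation, when a fixed number of test quantities is chosen in advance and each is tested separately. For models with continuous data and $d$ continuous parameters, with bias measured at posterior medians, the worst-case detection limit is of order $(S\min\{S,M\})^{-1/4}$. This holds uniformly in $d$ when $M\le S$, and for all $M$ when $d$ is fixed. The lower bound covers every measurable test quantity. It holds even when all $d$ parameters are biased and the computed posterior is nearly singular to the correct one. The rate is attained by one oscillating test quantity, which uses a dummy parameter and a correct posterior median. For fixed $d$, it follows that $S=M$ is a rate-optimal division of a budget, whatever the cost of warmup.

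## 1. Introduction

Simulation-based calibration checking (SBC; Cook et al., 2006; Talts et al., 2018) tests a Bayesian computation on data simulated from the model. We fix a model with parameter space $\Theta$ and data space $Y$, both standard Borel. We write $\pi_{\rm marg}$ for the marginal distribution of the data and $\pi_y$ for the correct posterior. The program under test returns draws from some $\phi_y$, and the Markov kernel $\phi$ is called a *posterior family*.

### 1.1. Ranks and test quantities

One simulation draws $(\tilde\theta,y)$ from the model and $\theta_1,\dots,\theta_M$ independently from $\phi_y$. For a real-valued *test quantity* $f$, it records the rank $N\in\{0,\dots,M\}$ of $f(\tilde\theta,y)$ among the values $f(\theta_m,y)$, with ties broken at random. The rank is uniform if $\phi_y=\pi_y$. The ranks from $S$ simulations are therefore tested for uniformity, once for each test quantity.

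Modrák et al. (2023, Theorem 6) proved that the density ratio $\pi_y/\phi_y$ detects every incorrect posterior family, given unlimited simulations and draws. This quantity depends on the error we are looking for. In practice the test quantities come first, and both $S$ and $M$ are limited.

### 1.2. Practical considerations

Modrák et al. make two suggestions about this situation (their Sections 4.6 and 6.2). The first is that a quantity such as the likelihood may gain sensitivity by combining small errors from several parameters. The second, based on a heuristic comparison of empirical distribution functions, is that $S$ and $M$ should be of the same order.

We examine both by optimizing over all test quantities. The errors we consider are biases of size $\varepsilon$ whose direction may change with the data. Such errors arise naturally, for example when the prior is left out of a program (Section 4.2).

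### 1.3. Limits on the choice of test quantities

Suppose the data and parameters are continuous, and that a fixed number of prespecified quantities is tested one at a time.

- **No quantity can be relied on to accumulate small errors.** For $M\le S$, detection requires $SM\gtrsim\varepsilon^{-4}$, however many parameters are biased. On the same errors the density ratio needs only $O(1+1/(d\varepsilon^2))$ simulations with one draw each.
- **Draws can replace simulations.** Ranks of the parameters can require order $\varepsilon^{-4}$ simulations whatever $M$ is. We construct a quantity that needs only order $\varepsilon^{-4}/M+\varepsilon^{-2}$. It uses a dummy parameter and a bounded function with known posterior mean.
- **The exchange stops at $M\approx S$.** For fixed $d$, further draws do not improve the rate.

Section 2 reviews earlier work and Section 3 states the results. Section 4 treats two errors in a normal model, and Section 5 discusses consequences and limitations. Proofs are in Appendix A.

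## 2. Related work

### 2.1. SBC-like checks

Saad et al. (2019) analyze rank tests between two discrete distributions. They give a sufficient sample size for an ordering constructed from both distributions. Lemos et al. (2023) and Chen et al. (2025) characterize the correct posterior through infinite families of distance-based quantities. Yao and Domke (2023) replace the test quantity by a trained classifier and compare the resulting divergences. These results describe what a suitably chosen statistic can detect. We know of no earlier matching bounds in $S$ and $M$ for the best prespecified test quantity.

### 2.2. Binomial mixtures

An SBC rank follows a mixture of binomial distributions. Kania et al. (2025) give minimax rates for testing a mixing distribution in Wasserstein distance. Applied to SBC, their results concern departures of the limiting rank distribution from uniformity, for a given test quantity. We measure the error in the posterior instead, so the mixing distribution depends on a quantity that we are free to design. We share with that work the use of orthogonal polynomials of the binomial distribution, and of two moments to detect heterogeneity.

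### 2.3. Miscellaneous

Random signs are a standard device in minimax testing (Ingster and Suslina, 2003), and we remove their randomness as in Dvoretzky et al. (1951). Our argument for large $M$ adapts the use of hypercontractive inequalities in testing correlations under limited communication (Hadar et al., 2019; Sahasranand and Tyagi, 2021). To our knowledge, the dimension-free bound of Theorem 1 and the oscillating quantity of Theorem 3 are new.

## 3. Theoretical results

We allow a test quantity $f(\theta,\xi,y)$ to use a *dummy parameter* $\xi\sim\text{uniform}(0,1)$. The checker draws it independently for $\tilde\theta$ and for each $\theta_m$. Modrák et al. use the same device to remove ties. Ordinary test quantities are the special case that ignores $\xi$, so the lower bounds apply to them as well.

**Definition 1 (SBC check).** Let $0<\alpha\le0.1$. An *SBC check of level $\alpha$* consists of measurable test quantities $f_1,\dots,f_k$ and one test for each. The $j$th test sees the $S$ ranks of $f_j$, and rejects independent uniform ranks with probability at most $\alpha_j$, where $\sum_j\alpha_j\le\alpha$. The check rejects if any test does. The quantities may depend on the model in any way, including through $\pi_y$.

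**Assumption A.** The distribution $\pi_{\rm marg}$ has no atoms. There is a measurable map $x(\theta,y)\in\{-1,1\}^d$, $d\ge1$, that is uniformly distributed under each $\pi_y$.

The second condition holds whenever the posterior has a density on $\mathbb R^d$. Let $x_j$ record whether $\theta_j$ exceeds its posterior median given $\theta_1,\dots,\theta_{j-1}$.

**Definition 2 (Bias, detection limit).** The *bias* of $\phi$ in coordinate $j$ is $\delta_j(y)=\int x_j\,d\phi_y$. Let $\mathcal E(\varepsilon)$ contain the posterior families with
$$\pi_{\rm marg}\{y:|\delta_j(y)|\ge\varepsilon\}\ge\tfrac12\quad\text{for every }j.$$
The *detection limit* $\varepsilon^*(S,M)$ is the infimum of those $\varepsilon\in(0,1]$ for which some level-$\alpha$ check with at most $k$ quantities rejects every $\phi\in\mathcal E(\varepsilon)$ with probability at least $1-\alpha$. It equals $1$ if there are none.

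### 3.1. Ranks under a random bias

For $0<\varepsilon<1$ and $s\in\{-1,1\}^d$, define
$$\phi_y^s(d\theta)=\pi_y(d\theta)\prod_{j=1}^d\bigl(1+\varepsilon s_jx_j(\theta,y)\bigr).\tag{1}$$
Its bias in coordinate $j$ is $\varepsilon s_j$. The *randomly biased program* draws $s$ uniformly, once per fit, and returns $M$ independent draws from $\phi_y^s$.

There is also a *normal version*, for a map $x(\theta,y)$ with distribution $\text{MVN}(0,I_d)$ under each $\pi_y$. Here $s\sim\text{MVN}(0,I_d)$. The distribution $\phi_y^s$ changes the law of $x$ to $\text{MVN}(\varepsilon s,(1-\varepsilon^2)I_d)$ and keeps the law of $\theta$ given $x$. In neither version do the test quantities see $s$.

We measure non-uniformity of ranks by
$$\chi^2=(M+1)\sum_{i=0}^M\Bigl(\Pr(N=i)-\frac1{M+1}\Bigr)^2.$$

**Theorem 1 (Dimension-free bound on ranks).** Suppose $M\varepsilon^2\le1/22$. For either version of the randomly biased program, every $d$, and every test quantity,
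$$\chi\le280\,\varepsilon^2\sqrt M.$$

When $d\varepsilon^2$ is large, every fit returns a distribution that is nearly singular to the correct posterior. Even so, the bound is the same as for a single biased parameter.

### 3.2. Lower bound for all test quantities

Once the test quantities are fixed, the direction of the bias can be made a deterministic function of the data.

**Theorem 2 (Undetectable bias).** Under Assumption A, put $p=\log(k/\alpha)$ and $\ell=\min\{d,\log(2kSM/\alpha)\}$. Suppose
$$\varepsilon^2\le\frac1{1600\,p}\max\left\{\frac1{\sqrt{M\max\{S,M\}}},\ \frac1{S\ell}\right\}.\tag{2}$$
Then for every level-$\alpha$ SBC check with $k$ quantities, there is a posterior family with $|\delta_j(y)|=\varepsilon$ for all $j$ and $y$ that the check rejects with probability at most $4\alpha$.

The number of quantities enters only through logarithms. Monitoring all parameters, their pairwise products and the likelihood therefore changes the bound only by logarithmic factors in $d$.

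The posterior family in the proof has the form $\phi_y=\phi_y^{s(y)}$, and its density ratio $g=d\pi_y/d\phi_y$ detects it easily. With $M=1$ and independent $\theta,\theta'\sim\phi_y$,
$$\Pr(N=1\mid y)=\tfrac12\,\mathrm E\max\{g(\theta),g(\theta')\}\ge\tfrac12+\tfrac14\,\mathrm E|g(\theta)-1|.$$
The last expectation is twice the total variation distance between $\text{Bin}(d,\frac12)$ and $\text{Bin}(d,\frac{1+\varepsilon}2)$, which is of order $\min\{1,\varepsilon\sqrt d\}$. For fixed $\alpha$, the density ratio thus needs $O(1+1/(d\varepsilon^2))$ simulations. The much larger cost in Theorem 2 comes from choosing the quantities before knowing the error.

### 3.3. An oscillating test quantity

Let $\gamma(\theta,y)\in[-1,1]$ be measurable, with $\int\gamma\,d\pi_y=0$ for every $y$. For a frequency $\Omega\in\{0,2\pi,4\pi,\dots\}$, define on $[0,1]$
$$b(u)=\frac{e^{\min\{u,1-u\}}-1}8,\qquad h(u)=b(u)+\frac{\sin\Omega u}{4\Omega},$$
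omitting the sine term when $\Omega=0$. We have $h(0)=h(1)=0$ and $|h'|\le1/2$. The equation
$$u+\gamma(\theta,y)\,h(u)=\xi\tag{3}$$
therefore has a unique solution $u\in[0,1]$, which we take as the test quantity $f_\Omega(\theta,\xi,y)$.

**Theorem 3 (Draws replace simulations).** There is an absolute constant $C$ with the following property. Let $M\ge2$, $0<\alpha\le0.1$ and $S'=S/\log(6/\alpha)$, and suppose
$$\varepsilon\ge C\,(S'\min\{S',M\})^{-1/4}.$$
There are a frequency $\Omega$ and a level-$\alpha$ uniformity test, depending only on $S$, $M$ and $\alpha$, such that SBC with $f_\Omega$ rejects with probability at least $1-\alpha$ whenever
$$\pi_{\rm marg}\Bigl\{y:\Bigl|\int\gamma\,d\phi_y\Bigr|\ge\varepsilon\Bigr\}\ge\tfrac12.$$

To see why this works, suppose $\gamma$ has bias $\delta$ on some dataset. The slow part of $h$ shifts the normalized ranks by order $\delta$. The fast part adds a ripple of height proportional to $\delta$ to their density. Each effect alone can cancel between datasets with opposite biases. Their interaction, of size $\Omega\delta^2$, does not change sign with $\delta$. We can raise $\Omega$ until the draws no longer resolve the ripple, at $\Omega\approx\sqrt M$, or the shift exceeds a wavelength, at $\Omega\approx1/\varepsilon$.

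The choice $\gamma=x_1$ matches Theorem 2, but it requires a correct posterior median. Other choices need only the joint density. For $\Theta=\mathbb R^d$ and a fixed step $v$, take
$$\gamma(\theta,y)=\min\Bigl\{1,\frac{\pi_{\rm joint}(y,\theta+v)}{\pi_{\rm joint}(y,\theta)}\Bigr\}-\min\Bigl\{1,\frac{\pi_{\rm joint}(y,\theta-v)}{\pi_{\rm joint}(y,\theta)}\Bigr\},$$
with $\gamma=0$ where the denominator vanishes. Translating $\theta$ by $v$ shows that the two terms have the same posterior mean. Theorem 3 then applies to bias in this function.

### 3.4. The detection limit and the division of a budget

**Theorem 4 (Detection limit).** Under Assumption A and for $M\ge2$,
$$\varepsilon^*(S,M)\asymp(S\min\{S,M\})^{-1/4}.$$
The constants depend only on $k$ and $\alpha$ when $M\le S$, and also on $d$ when $M>S$.

**Corollary (Budget).** Under Assumption A, fix $k$, $\alpha$ and $d$. Suppose each fit has a warmup cost $W\ge1$ and each draw costs one unit. For a budget $B\ge\max\{8,4W\}$,
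$$\min_{M\ge2,\ S(W+M)\le B}\varepsilon^*(S,M)\asymp B^{-1/4}+(W/B)^{1/2},$$
and this order is attained with $S=M$.

## 4. Case studies

We use the normal model of Modrák et al., in any dimension $d$:
$$\mu\sim\text{MVN}(0,\Sigma),\qquad y_1,\dots,y_n\mid\mu\sim\text{MVN}(\mu,\Sigma).$$
The vector $z=\sqrt{n+1}\,\Sigma^{-1/2}\bigl(\mu-\frac n{n+1}\bar y\bigr)$ is standard normal under the posterior. We measure bias through the signs of its coordinates and write $\Phi$ for the standard normal CDF.

### 4.1. Small discrepancies

Consider the normal version of the randomly biased program, applied to $z$, with $\varepsilon\le1/2$. It resembles case study 7 of Modrák et al., except that the variance is reduced to compensate for the random bias.

For any nonconstant linear function of $\mu$, the rank is binomial with success probability $\Phi(V)$. Here $V$ is centered normal with variance $\sigma^2=(1+\varepsilon^2)/(1-\varepsilon^2)$. The Kullback–Leibler divergence of the rank distribution from uniform is at most $(\sigma^2-1-\log\sigma^2)/2=O(\varepsilon^4)$. Such a quantity needs at least order $\varepsilon^{-4}$ simulations, whatever $M$ is.

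The bias is $\delta_1=2\Phi(\varepsilon s_1/\sqrt{1-\varepsilon^2})-1$, so $|\delta_1|\ge\varepsilon/3$ with probability at least $1/2$. Theorem 3, with $s$ regarded as part of the data, shows that order $\varepsilon^{-4}/M+\varepsilon^{-2}$ simulations suffice for $f_\Omega$. When $M\varepsilon^2\le1/22$, Theorem 1 shows that no single quantity improves this order. That includes the likelihood.

### 4.2. Omitting the prior

A program that omits the prior returns $\phi_y=\text{MVN}(\bar y,\Sigma/n)$. Its bias is $\delta_j=2\Phi(w_j/\sqrt{n+1})-1$, where $w=\sqrt{n/(n+1)}\,\Sigma^{-1/2}\bar y$ is marginally standard normal. The bias changes direction with the data, and $\phi\in\mathcal E(1/(3\sqrt{n+1}))$.

Given the residuals $y_i-\bar y$, the vectors $\tilde\mu-\bar y,\mu_1-\bar y,\dots,\mu_M-\bar y$ are independent and identically distributed. Ranks are therefore exactly uniform for every quantity of the form
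$$F(\mu-y_1,\dots,\mu-y_n)+G(y).$$
This is classical probability matching (Lindley, 1958). The class contains the parameters, the joint likelihood and all pointwise likelihoods, so the default quantities recommended by Modrák et al. never detect this mistake. Products of parameters, which they also consider, lie outside the class.

## 5. Conclusions

### 5.1. Choosing simulations and draws

In our setting with fixed $d$, the suggestion to take $S$ and $M$ of the same order is rate-optimal, provided the test quantity can use the draws. It is not the only optimal choice: when $W\le\sqrt B$, any $M\ge2$ of order between $W$ and $\sqrt B$ does as well. The oscillating quantity is most useful when warmup is expensive. In Section 4.1, ranks of a parameter detect only biases of order at least $(W/B)^{1/4}$, compared with $B^{-1/4}+(W/B)^{1/2}$ for $f_\Omega$.

### 5.2. Limitations

The bounds are worst-case, and we have not optimized their constants. A bias that keeps its direction can be much easier to find. When $M\gg S$ and $d$ grows, our bounds on $\varepsilon^*$ differ by a factor of order at most $\sqrt{\min\{d,\log M\}}$, for fixed $k$ and $\alpha$. We do not close this gap. We also do not show that the upper bound can be attained without a dummy parameter.

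### 5.3. Implications for non-SBC checks

Theorem 2 depends on testing each quantity separately. In Section 4.1, the ranks of the $d$ coordinates of $z$ are independent. For $M=2$, each takes its top value with probability
$$\frac14+\frac1{2\pi}\arcsin\frac{1+\varepsilon^2}2=\frac13+\Theta(\varepsilon^2).$$
Pooling them detects the error once $Sd$ is a large multiple of $\varepsilon^{-4}$. Small errors can thus be accumulated by combining ranks, even when they cannot be accumulated by combining parameters into one test quantity.

## References

- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180.
- Chen, T., Bansal, V., and Scott, J. G. (2025). CoLT: The conditional localization test for assessing the accuracy of neural posterior estimates. arXiv:2507.17030.
- Cook, S. R., Gelman, A., and Rubin, D. B. (2006). Validation of software for Bayesian models using posterior quantiles. *Journal of Computational and Graphical Statistics* 15.
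- Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1.
- Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.
- Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kania, L., Wasserman, L., and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
- Lemos, P., Coogan, A., Hezaveh, Y., and Perreault-Levasseur, L. (2023). Sampling-based accuracy testing of posterior estimators for general inference. arXiv:2302.03026.
- Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *Journal of the Royal Statistical Society B* 20.
- Modrák, M., Moon, A. H., Kim, S., Bürkner, P., Huurre, N., Faltejsková, K., Gelman, A., and Vehtari, A. (2023). Simulation-based calibration checking for Bayesian computation: The choice of test quantities shapes sensitivity. arXiv:2211.02383.
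- Mossel, E., O'Donnell, R., Regev, O., Steif, J. E., and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics* 154.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Saad, F. A., Freer, C. E., Ackerman, N. L., and Mansinghka, V. K. (2019). A family of exact goodness-of-fit tests for high-dimensional discrete distributions. *AISTATS*.
- Sahasranand, K. R., and Tyagi, H. (2021). Communication complexity of distributed high dimensional correlation testing. *IEEE Transactions on Information Theory* 67.
- Talts, S., Betancourt, M., Simpson, D., Vehtari, A., and Gelman, A. (2018). Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788.
- Yao, Y., and Domke, J. (2023). Discriminative calibration: Check Bayesian computation from simulations and flexible classifier. arXiv:2305.14593.

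## Appendix A: Proofs

### A.1. Preliminaries

Draw $s$ as in the randomly biased program and then $\theta\sim\phi_y^s$. The pair $(x,s)$ is exchangeable and consists of $\varepsilon$-correlated uniform sign vectors, or $\varepsilon$-correlated standard normal vectors. Write
$$(TF)(s)=\mathrm E[F(x)\mid s],\qquad T^\circ F=TF-\mathrm EF.$$
Norms refer to the common marginal distribution. We use two published inequalities.

*Hypercontractivity* (Bonami; Nelson; see O'Donnell, 2014, Chapters 9 and 11). For $q\ge2$, the operator $T$ with correlation $(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$.

Correlations multiply under composition, and the operator with correlation $\rho$ has $L^2$ norm at most $\rho$ on centered functions. Hence
$$\|T^\circ F\|_q\le\varepsilon\sqrt{q-1}\,\|F\|_2\qquad\text{if }q\ge2,\ \varepsilon^2(q-1)\le1.\tag{4}$$

*Reverse hypercontractivity* (Borell, 1982; Mossel et al., 2006, Section 3). Let $(x,s)$ be $\varepsilon$-correlated uniform sign vectors of any length, let $F,R\ge0$, and let $a,a'\in(0,1)$. Then
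$$\mathrm E[F(x)R(s)]\ge\|F\|_a\|R\|_{a'}\qquad\text{if }(1-a)(1-a')\ge\varepsilon^2.\tag{5}$$

We next put test quantities on a common scale. Fix $y$, and let $Q$ be the CDF of $f(\theta,\xi,y)$ when $\theta\sim\pi_y$. With a further independent uniform $\xi'$ for each draw, put
$$U=Q(f-)+\xi'\,\{Q(f)-Q(f-)\}.$$
Then $U$ is uniform under $\pi_y$. It has no atoms under $\phi_y^s$, since $\phi_y^s\ll\pi_y$. Ranking by $U$ is almost surely the same as ranking by $f$ and breaking ties with $\xi'$.

Finally, we compare two experiments. Both draw $s$ and then $\theta_1,\dots,\theta_M\sim\phi_y^s$.

- In the *actual experiment*, $\tilde\theta\sim\pi_y$ is independent of $s$ given $y$.
- In the *reference experiment*, $\tilde\theta$ is one more independent draw from $\phi_y^s$. Every rank is then exactly uniform.

Let $\tilde x$ and $\tilde U$ be the values of $x$ and $U$ at $\tilde\theta$. Their joint law is the same in both experiments. Given $(\tilde x,\tilde U)$, a function $F(s)$ has mean $\mathrm EF$ in the actual experiment and $(TF)(\tilde x)$ in the reference experiment.

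### A.2. Proof of Theorem 1

By convexity of $\chi$, it suffices to work conditionally on $y$. Put $w(u)=u(1-u)$ and, for $0<u<1$,
$$\kappa_u(x)=\frac{\Pr(U\le u\mid x)-u}{\sqrt{w(u)}},\qquad X_u=T^\circ\kappa_u,\qquad Z_{r,u}=T^\circ(X_u^r).$$
The CDF of $U$ under $\phi_y^s$ is $u+\sqrt{w(u)}\,X_u(s)$. So $X_u(s)$ is continuous in $u$ and bounded in absolute value by $w(u)^{-1/2}$. By dominated convergence, $Z_{r,u}(x)$ is also continuous in $u$.

The main step is to control $Z_{r,u}(\tilde x)$ at $u=\tilde U$, which may depend arbitrarily on $\tilde x$.

**Lemma 1 (Evaluation at the simulated parameter).** If $M\varepsilon^2\le1/22$ and $1\le r\le M$, then
$$\bigl(\mathrm E\,Z_{r,\tilde U}(\tilde x)^2\bigr)^{1/2}\le30\,\varepsilon r\,m_r,\qquad m_r=(\varepsilon\sqrt{2r})^r.$$

*Proof.* Let $\lambda(u)=\log\{u/(1-u)\}$, and for $u,v\in(0,1)$ let $\Delta=|\lambda(u)-\lambda(v)|$. For uniform $U$, the indicators of $U\le u$ and $U\le v$ have correlation $e^{-\Delta/2}$. Conditional expectation contracts $L^2$, so
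$$\|\kappa_u\|_2\le1,\qquad\|\kappa_u-\kappa_v\|_2^2\le2-2e^{-\Delta/2}\le\Delta.$$
Applying (4) with $q=2r$ gives $\|X_u\|_{2r}\le\varepsilon\sqrt{2r}$ and $\|X_u-X_v\|_{2r}\le\varepsilon\sqrt{2r\Delta}$. Factoring the difference of powers and using Hölder's inequality,
$$\|X_u^r\|_2\le m_r,\qquad\|X_u^r-X_v^r\|_2\le r\,m_r\sqrt\Delta.$$
A second application of (4), with $q=4$, yields
$$\|Z_{r,u}\|_4\le\sqrt3\,\varepsilon m_r,\qquad\|Z_{r,u}-Z_{r,v}\|_4\le\sqrt3\,\varepsilon r\,m_r\sqrt\Delta.$$

For each integer $n$, let $J_n=\{u:n\le\lambda(u)\le n+1\}$. Divide $J_n$ into $2^l$ equal parts on the $\lambda$ scale. The largest of the $2^l$ increments of $Z_{r,u}$ has $L^4$ norm at most $2^{l/4}\cdot\sqrt3\,\varepsilon r\,m_r2^{-l/2}$. Summing over levels and using continuity,
$$\Bigl\|\sup_{u\in J_n}|Z_{r,u}|\Bigr\|_4\le\sqrt3\,\varepsilon r\,m_r\Bigl(1+\sum_{l\ge0}2^{-l/4}\Bigr)\le13\,\varepsilon r\,m_r.$$
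The Cauchy–Schwarz inequality now gives
$$\mathrm E\,Z_{r,\tilde U}(\tilde x)^2\le(13\,\varepsilon r\,m_r)^2\sum_n\Pr(\tilde U\in J_n)^{1/2}.$$
Since $\tilde U$ is uniform, the sum is at most $2\sum_{n\ge0}e^{-n/2}<5.1$. Finally, $13\sqrt{5.1}<30$. ∎

**Lemma 2 (Binomial smoothing).** Suppose $(M+1)^{-1}\sum_{i=0}^Mt(i)^2=1$, and let $\psi(u)$ be the mean of $t(N)$ for $N\sim\text{Bin}(M,u)$. For $1\le r\le M$, the function $a_r=\psi^{(r)}w^{r/2}/r!$ satisfies
$$\int_0^1a_r^2\,du\le\binom Mr.$$

*Proof.* Let $B_1,\dots,B_M$ be independent $\text{Bernoulli}(u)$ variables with sum $N$, and put $V_m=(B_m-u)/\sqrt{w(u)}$. Changing the success probability to $u+\sqrt{w(u)}\,v$ multiplies their joint probabilities by $\prod_m(1+vV_m)$. Comparing coefficients of $v^r$ gives
$$a_r(u)=\mathrm E\Bigl[t(N)\sum_{|I|=r}\prod_{m\in I}V_m\Bigr].$$
The products are orthonormal, so $a_r(u)^2\le\binom Mr\mathrm E\,t(N)^2$. Integrating over $u$ makes $N$ uniform on $\{0,\dots,M\}$. ∎

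We can now prove the theorem. In both experiments, given $s$ and $\tilde U=u$, the mean of $t(N)$ is
$$\psi\bigl(u+\sqrt{w(u)}\,X_u(s)\bigr)=\psi(u)+\sum_{r=1}^Ma_r(u)X_u(s)^r.$$
The reference mean of $t(N)$ minus its actual mean is therefore
$$\sum_{r=1}^M\mathrm E\bigl[a_r(\tilde U)\,Z_{r,\tilde U}(\tilde x)\bigr].$$
The supremum of this difference over the functions $t$ of Lemma 2 is $\chi$. Put $\rho=\varepsilon\sqrt{2eM}\le1/2$. By Cauchy–Schwarz, the two lemmas and $\binom Mr\le(eM/r)^r$,
$$\chi\le30\,\varepsilon\sum_{r\ge1}r\rho^r\le120\,\varepsilon\rho\le280\,\varepsilon^2\sqrt M.\qquad∎$$

### A.3. Proof of Theorem 2

Let $\beta_j$ be the probability that test $j$ rejects the randomly biased program (1). We first prove
$$\beta_j\le1.1\,\alpha_j^{1-1/p}+\alpha/k.\tag{6}$$
Note that $p>2$ and $\ell\ge1$. There is one case for each term of the maximum in (2).

*First term.* Here $M\varepsilon^2\le1/22$, and Theorem 1 gives $\chi^2\le1/(32p^2\max\{S,M\})$. The likelihood ratio $L(i)=(M+1)\Pr(N=i)$ then satisfies
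$$|L-1|\le\chi\sqrt{M+1}\le\frac1{4p}.$$
In this range Taylor's theorem gives $L^p\le1+p(L-1)+p^2(L-1)^2$. So $L^p$ has mean at most $1+p^2\chi^2$ under uniform ranks. Hölder's inequality for the $S$ independent ranks gives
$$\beta_j\le\alpha_j^{1-1/p}(1+p^2\chi^2)^{S/p}\le\alpha_j^{1-1/p}e^{1/(32p)},$$
which implies (6).

*Second term.* We give each simulated parameter a label that is uniform on $K$ values, with $\log K\le\ell$.

- If $\ell=d$, the label is $\tilde x$ and $K=2^d$. Put $\beta_j'=\beta_j$.
- Otherwise take $K=\lceil kSM/\alpha\rceil$ and replace $f_j$ by $\lceil KU\rceil$, with fresh tie-breaking. The label is its value at $\tilde\theta$. Let $\beta_j'$ be the resulting rejection probability. A rank changes only if some draw shares the label of $\tilde\theta$, which has probability at most $M/K$ in the actual experiment. Hence $\beta_j\le\beta_j'+SM/K\le\beta_j'+\alpha/k$.

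Condition on the $S$ datasets, and concatenate the vectors from all simulations into $\tilde x,s\in\{-1,1\}^{Sd}$. For a sequence $c$ of labels, let $F_c(\tilde x)$ be its probability given $\tilde x$. Let $R_c(s)$ be the rejection probability given $c$ and $s$. Both functions take values in $[0,1]$ and are the same in the two experiments. Also $\mathrm EF_c=K^{-S}$.

Apply (5) with $a=1-p\varepsilon^2$ and $a'=1-1/p$. Since $F_c^a\ge F_c$ and $R_c^{a'}\ge R_c$, the conditional rejection probability in the reference experiment satisfies
$$\sum_c\mathrm E[F_c(\tilde x)R_c(s)]\ge K^{-S(1/a-1)}\sum_cK^{-S}(\mathrm ER_c)^{1/a'}.$$
In the actual experiment it is $\sum_cK^{-S}\mathrm ER_c$. Reference ranks are independent and uniform. Averaging over the datasets and using Jensen's inequality, we obtain
$$\alpha_j\ge K^{-S(1/a-1)}(\beta_j')^{1/a'}.$$
Because $S(1/a-1)\log K\le2Sp\varepsilon^2\ell\le1/800$, this gives (6).

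*Removing the randomness.* For each $s\in\{-1,1\}^d$, let $v_s(y)\in\mathbb R^{k(M+1)}$ list the rank probabilities of the $k$ quantities, given $y$, when the program returns $\phi_y^s$. The vector measure
$$A\mapsto\Bigl(\int_Av_s\,d\pi_{\rm marg}\Bigr)_s$$
is finite-dimensional and has no atoms. By Lyapunov's convexity theorem, $Y$ can be partitioned into $2^d$ measurable sets $Y_s$, each carrying exactly a fraction $2^{-d}$ of it.

Define $\phi_y=\phi_y^s$ for $y\in Y_s$. Then $|\delta_j(y)|=\varepsilon$ for all $j$ and $y$. Each quantity has the same rank distribution under $\phi$ as under the randomly biased program, so test $j$ rejects $\phi$ with probability $\beta_j$. By (6) and concavity, the check rejects with probability at most
$$1.1\,k^{1/p}\alpha^{1-1/p}+\alpha=(1.1e+1)\alpha\le4\alpha.\qquad∎$$

### A.4. Proof of Theorem 3

All constants in this section, including those in $O(\cdot)$, are absolute. Integrals in $u$ are over $[0,1]$.

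Write $\delta=\delta(y)=\int\gamma\,d\phi_y\in[-1,1]$. By (3), $\Pr(f_\Omega\le u\mid\theta,y)=u+\gamma(\theta,y)h(u)$. Thus $f_\Omega$ is uniform under $\pi_y$ and has CDF $G(u)=u+\delta h(u)$ under $\phi_y$. Given $y$, the rank is $\text{Bin}(M,G(u))$ with $u$ uniform.

We use three statistics with values in $[-1,1]$:
$$t_1=\frac NM,\qquad t_2=\frac{N(N-1)}{M(M-1)},\qquad t_3=\sin\frac{\Omega N}M.$$
Let $D_i$ be the mean of $t_i$ minus its mean under uniform ranks, and let $D=\max_i|D_i|$. Binomial moments give
$$D_1=\mathrm E\delta\int h\,du,\qquad D_2=2\,\mathrm E\delta\int uh\,du+\mathrm E\delta^2\int h^2\,du.$$
We have $\int h=\int b>0$, $\int h^2\ge(\int b)^2$ and $|h|\le1/4$. Therefore
$$|\mathrm E\delta|+\mathrm E\delta^2=O(D).\tag{7}$$

Let $\psi(u)$ be the mean of $t_3$ under $\text{Bin}(M,u)$. Its mean under uniform ranks is $\int\psi\,du=\int\psi(G)G'\,du$, so
$$D_3=-\mathrm E[\delta I(\delta)],\qquad I(\delta)=\int\psi\bigl(u+\delta h(u)\bigr)h'(u)\,du.\tag{8}$$

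**Lemma 3 (Interaction of the two scales).** There are $c,c',\eta_0>0$ such that, if $\Omega\in\{2\pi,4\pi,\dots\}$, $\Omega^2\le\eta_0M$ and $|\delta|\le1$, then
$$\delta\{I(\delta)-I(0)\}\ge c\min\{\Omega\delta^2,1/\Omega\}-c'\delta^2.$$

*Proof.* Put $\nu=\Omega/M$ and $\eta=\Omega^2/M$, and assume $\eta\le1$. The binomial characteristic function gives $\psi(u)=\operatorname{Im}[A(u)e^{i\Omega u}]$, where
$$A=\zeta^M,\qquad\zeta(u)=e^{-i\nu u}(1-u+ue^{i\nu}).$$
Here $|\zeta|\le1$, $\zeta(0)=1$, and
$$|\zeta'(u)|=\bigl|e^{i\nu}-1-i\nu-i\nu u(e^{i\nu}-1)\bigr|\le2\nu^2.$$
Hence $|A|\le1$, $|A'|\le2\eta$ and $|A-1|\le2\eta$. Also $A(1-u)=\overline{A(u)}$, so $\int A\,du$ is real.

In $I(\delta)$, replace $A(u+\delta h)$ by $A(u)$, and drop the term $\delta\sin(\Omega u)/4$ from the phase $\Omega(u+\delta h)$. Each change costs $O(|\delta|)$. Since $h'=b'+(e^{i\Omega u}+e^{-i\Omega u})/8$,
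$$I(\delta)=\operatorname{Im}\Bigl[\int Ab'e^{i\Omega(u+\delta b)}du+\frac18\int Ae^{2i\Omega(u+\delta b/2)}du+\frac18\int Ae^{i\Omega\delta b}du\Bigr]+O(|\delta|).\tag{9}$$

We claim that the first two integrals differ from their values at $\delta=0$ by $O(|\delta|)$, uniformly in $\Omega$. Let $g$ be continuous with $|g|\le1$, and let $P$ be a primitive of $g$. For $|\sigma|\le1$,
$$g(u+\sigma b)-g(u)=\frac d{du}\bigl[P(u+\sigma b)-P(u)\bigr]-\sigma b'g(u+\sigma b).$$
The bracket is $O(|\sigma|)$ and vanishes at $0$ and $1$. Multiply by a function whose supremum and total variation are $O(1)$, and integrate by parts. The result is $O(|\sigma|)$. Both $Ab'$ and $A$ are such functions, which proves the claim.

For the third integral, put $\tau=\Omega\delta$. Its imaginary part vanishes at $\tau=0$ and equals
$$\int\sin(\tau b)\,du+R(\tau),\qquad R(\tau)=\operatorname{Im}\int(A-1)e^{i\tau b}\,du.$$
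Since $R(0)=0$ and $R'=O(\eta)$, we have $R(\tau)=O(\eta|\tau|)$. On each half of $[0,1]$, $|b'|\ge1/8$, and $(A-1)/b'$ and its derivative are $O(\eta)$. Integration by parts gives $R(\tau)=O(\eta/|\tau|)$. Together,
$$\tau R(\tau)=O(\eta\min\{\tau^2,1\}).\tag{10}$$

In the main term, substitute $v=b(u)$ on each half. With $v_0=b(1/2)$ and $\varrho(v)=16/(1+8v)$,
$$\tau\int\sin(\tau b)\,du=\tau\int_0^{v_0}\sin(\tau v)\varrho(v)\,dv=(1-\cos\tau v_0)\varrho(v_0)-\int_0^{v_0}(1-\cos\tau v)\varrho'(v)\,dv.$$
On $[0,v_0]$ we have $-\varrho'\ge1$. For $\tau\ne0$ the right side is thus at least $v_0-\sin(\tau v_0)/\tau$, which is at least a positive constant times $\min\{\tau^2,1\}$. This dominates (10) when $\eta_0$ is small. Multiplying (9), less its value at zero, by $\delta=\tau/\Omega$ completes the proof. ∎

Now assume $\Omega^2\le\eta_0M$ and $\Pr(|\delta|\ge\varepsilon)\ge1/2$. Combining (7), (8), Lemma 3 and $|I(0)|\le1/2$ gives a constant $c_0>0$ with
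$$D\ge c_0\bigl(\varepsilon^2+\min\{\Omega\varepsilon^2,1/\Omega\}\bigr).\tag{11}$$
For $\Omega=0$ the minimum is read as zero, and (11) follows from (7) alone.

The test rejects when the sample mean of some $t_i$ differs from its uniform mean by at least $\sqrt{2/S'}$. By Hoeffding's inequality, each sample mean deviates that far from its expectation with probability at most $2e^{-S/S'}=\alpha/3$. The test thus has level $\alpha$, and has power at least $1-\alpha$ if $D\ge2\sqrt{2/S'}$.

Put $\Lambda=\min\{S',M\}$ and $\Omega=2\pi\lfloor c_1\sqrt\Lambda\rfloor$. Choose $c_1>0$ so small that $4\pi^2c_1^2\le\eta_0$ and $c_0/(2\pi c_1)\ge2\sqrt2$. If $\Omega\varepsilon\ge1$, then (11) gives $D\ge c_0/\Omega\ge2\sqrt{2/S'}$. Otherwise
$$D\ge c_0(1+\Omega)\varepsilon^2\ge c_0c_1\sqrt\Lambda\,\varepsilon^2\ge c_0c_1C^2/\sqrt{S'},$$
which is enough for large $C$. ∎

### A.5. Proof of Theorem 4 and its corollary

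Theorem 3 with $\gamma=x_1$, together with $\varepsilon^*\le1$, gives the upper bound. Since $4\alpha<1-\alpha$ and $\ell\le d$, Theorem 2 gives
$$\varepsilon^*\ge\frac{(SM)^{-1/4}}{40\sqrt p}\quad\text{for }M\le S,\qquad\varepsilon^*\ge\frac{S^{-1/2}}{40\sqrt{pd}}\quad\text{for all }M.$$
This proves the theorem.

If $S(W+M)\le B$, then $S\min\{S,M\}\le\min\{B,B^2/W^2\}$. The choice
$$S=M=\bigl\lfloor\min\{\sqrt{B/2},\,B/(2W)\}\bigr\rfloor\ge2$$
respects the budget and attains this bound up to an absolute constant. The corollary follows from the theorem. ∎
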